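# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF A CLASS OF RECURSIVE REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $m_n(x)$ be Isogai's recursive kernel estimator, with step size $a/n$, of a regression function $m(x)=E[Y|X=x]$ on $R^p$, based on independent identically distributed observations. We give a short proof of his theorem that $(nh_n^p)^{1/2}(m_n(x)-m(x))$ is asymptotically normal. His kernel, smoothness and third moment assumptions suffice. Of his six conditions on the bandwidths $h_n$ we keep two, weaken one and omit three. The proof leaves the recursion unsolved and applies one elementary contraction lemma twice.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector $(X,Y)$ in $R^p\times R$ with Lebesgue density $f^*$. Take a bounded probability density $K$ on $R^p$, positive numbers $h_n\to0$, and constants $0<a\le1$ and $c>0$. Fix $x\in R^p$ and put

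$$a_n=a/n,\qquad k_n=h_n^{-p}K((x-X_n)/h_n).$$

Extending the work of Ahmad and Lin [1], Isogai [7] estimated $m(x)=E[Y|X=x]$ by the sequence $m_n=m_n(x)$ given by

$$
\begin{aligned}
m_0&=0,\qquad f_0=c,\\
f_n&=(1-a_n)f_{n-1}+a_nk_n,\\
m_n&=m_{n-1}+a_nG(f_n)(Y_n-m_{n-1})k_n,
\end{aligned}
\tag{1.1}
$$

where $G(y)=1/y$ for $y>0$ and $G(y)=0$ otherwise. His main result, Theorem 4.1 of [7], is the asymptotic normality of $(nh_n^p)^{1/2}(m_n-m(x))$. He writes $m_n$ as a ratio of weighted sums, finds the asymptotic behaviour of the weights, proves a bivariate central limit theorem, bounds the bias, and linearizes the ratio using strong consistency.

Roussas and Tran [12] and Amiri [2] treat related estimators for mixing sequences. Mokkadem, Pelletier and Slaoui [10], for densities, and Slaoui [13], for regression, allow more general step sizes. They require $n(1-h_{n-1}/h_n)$ to converge, which [7] does not. The most direct earlier method that we know centres the response at the target value, so that only a scalar limit theorem is needed; Merai [9] gives a recent instance for conditional distribution functions. That method still estimates separate weighted sums for the denominator, the bias, the variance and the Lindeberg condition, and then invokes a central limit theorem for arrays.

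The aim of this note is to prove Isogai's theorem without those estimates and without quoting a central limit theorem. We keep the standard centring. The main observation is that his condition (A2) by itself supplies a normalization under which $f_n(m_n-m(x))$ obeys a linear recursion with coefficient $1-(2\beta n)^{-1}+o(1/n)$. The limit law of such a recursion is determined by three moments of a single increment. One inequality then handles the initial value, the bias, the variance and the normality together, and the same inequality handles the denominator. Apart from calculus and dominated convergence, the proof uses only Lévy's continuity theorem and Slutsky's theorem.

The two lemmas, which we prove in full, are classical in substance. Lemma 2.1 is a scalar version, for independent increments, of the theorem of Fabian [5], who also argues by a recursion for characteristic functions. Its last step is a form of the lemma of Chung [4]. The distance in its proof is a local variant of the Fourier metric of Gabetta, Toscani and Wennberg [6], which Katriel [8] applied to discounted sums. Lemma 2.2 is Bochner's lemma (see Parzen [11]). Normalizing by partial sums is a familiar device from Karamata's theory of regular variation (see Bojanic and Seneta [3]).

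Section 2 contains the conditions and the lemmas. Section 3 proves the theorem, and Section 4 recovers Isogai's optimal choice of $a$.

## 2. Preliminaries and Auxiliary Results

As in [7], the kernel is to satisfy

(K1) $\quad\|u\|^pK(u)\to0$ as $\|u\|\to\infty$,

(K2) $\quad\int u_iK(u)\,du=0$ for $i=1,\dots,p$,

(K3) $\quad\int\|u\|^2K(u)\,du<\infty$.

Put $S_n=\sum_{j=1}^n j^{2a-2}h_j^{-p}$. Our bandwidth conditions, labelled to agree with [7], are

(A2) $\quad n^{1-2a}h_n^pS_n\to\beta$ for some constant $\beta>0$,

(H2′) $\quad nh_n^{p+4}\to0$,

(H3) $\quad nh_n^p\to\infty$.

Let $f(u)$, $q(u)$, $g(u)$ and $t(u)$ denote $\int w(y)f^*(u,y)\,dy$ for $w(y)=1$, $y$, $y^2$ and $|y|^3$, respectively. These integrals are assumed finite whenever they are used. If $f(x)>0$, then

$$m(x)=q(x)/f(x),\qquad \operatorname{Var}[Y|X=x]=g(x)/f(x)-m(x)^2.$$

We write $\xrightarrow{L}$ for convergence in law and $N(\mu,v)$ for the normal law with mean $\mu$ and variance $v\ge0$. Thus $N(\mu,0)$ is the point mass at $\mu$.

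**LEMMA 2.1.** *Let $T_1,\xi_2,\xi_3,\dots$ be independent integrable random variables, and let $T_n=\rho_nT_{n-1}+\xi_n$ for $n\ge2$, with real constants $\rho_n$. Suppose that*

$$n(1-\rho_n)\to\lambda>0,\qquad nE[\xi_n]\to\lambda\mu,\qquad nE[\xi_n^2]\to2\lambda v,\qquad nE[|\xi_n|^3]\to0.$$

*Then $T_n\xrightarrow{L}N(\mu,v)$.*

PROOF. Let $\varphi_n$ and $\chi_n$ be the characteristic functions of $T_n$ and $\xi_n$, and let $\psi(s)=\exp(i\mu s-vs^2/2)$. Fix $M>0$ and put

$$d_n=\sup_{0<|s|\le M}\frac{|\varphi_n(s)-\psi(s)|}{|s|}.$$

This is finite because both laws have a first moment. By Lévy's continuity theorem it suffices to show that $d_n\to0$.

Uniformly in $0<|s|\le M$, both $\chi_n(s)$ and

$$\psi(s)/\psi(\rho_ns)=\exp\{i\mu(1-\rho_n)s-v(1-\rho_n^2)s^2/2\}$$

are of the form

$$1+\lambda(i\mu s-vs^2)/n+o(|s|/n).$$

For the first, use $|e^{iy}-1-iy+y^2/2|\le|y|^3/6$; for the second, use $e^z=1+z+O(|z|^2)$. By independence $\varphi_n(s)=\varphi_{n-1}(\rho_ns)\chi_n(s)$, and so

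$$\varphi_n(s)-\psi(s)=\{\varphi_{n-1}(\rho_ns)-\psi(\rho_ns)\}\chi_n(s)+o(|s|/n).$$

For large $n$ we have $0<\rho_n<1$, whence

$$d_n\le\rho_nd_{n-1}+o(1/n).\tag{2.1}$$

Given $\varepsilon>0$, the last term is eventually at most $\varepsilon(1-\rho_n)$, and then $d_n-\varepsilon\le\rho_n(d_{n-1}-\varepsilon)$. Since $\sum(1-\rho_n)=\infty$, iteration gives $\limsup d_n\le\varepsilon$. ∎

**LEMMA 2.2.** *Assume (K1). Let $w$ be a Borel function with $E[|w(Y)|]<\infty$, and put $\theta(u)=\int w(y)f^*(u,y)\,dy$. For each integer $j\ge1$,*

$$h_n^{(j-1)p}E[w(Y_n)k_n^j]=\int K^j(u)\,\theta(x-h_nu)\,du.\tag{2.2}$$

*This sequence is bounded if $\theta$ is bounded near $x$. It tends to $\theta(x)\int K^j$ if $\theta$ is continuous at $x$.*

PROOF. A change of variables gives (2.2). In either case, choose $\delta>0$ so that $\theta$ is bounded within distance $\delta$ of $x$. On $\|u\|>\delta/h_n$, (K1) gives $K^j(u)=o(h_n^p)$ uniformly, while $\int|\theta(x-h_nu)|\,du\le h_n^{-p}E[|w(Y)|]$. This region therefore contributes $o(1)$. On its complement the integrand is dominated by a constant multiple of $K$. This proves the first assertion, and dominated convergence proves the second. ∎

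## 3. Asymptotic normality

**THEOREM 3.1.** *Assume (K1)–(K3), (A2), (H2′), (H3) and $E[|Y|^3]<\infty$. Let $f$ and $q$ have bounded continuous second partial derivatives on $R^p$. Suppose that $f(x)>0$, that $g$ is continuous at $x$, and that $t$ is bounded near $x$. Then*

$$(nh_n^p)^{1/2}(m_n(x)-m(x))\xrightarrow{L}N(0,\sigma^2(x)),$$

*where*

$$\sigma^2(x)=a^2\beta\,\frac{\operatorname{Var}[Y|X=x]}{f(x)}\int K^2(u)\,du.$$

PROOF. Write $m=m(x)$.

*The denominator.* By Lemma 2.2 with $w=1$,

$$nE[(a_nk_n)^j]=a^j(nh_n^p)^{1-j}\Big\{f(x)\int K^j+o(1)\Big\}.$$

This tends to $af(x)$ for $j=1$ and, by (H3), to $0$ for $j=2,3$. Lemma 2.1 thus applies to $f_n$ with $\lambda=a$, $\mu=f(x)$ and $v=0$, so

$$f_n\to f(x)\quad\text{in probability}.\tag{3.1}$$

*The recursion.* Put $R_n=f_n(m_n-m)$ and $e_n=(Y_n-m)k_n$. Since $f_n\ge a_nk_n\ge0$, we have $f_nG(f_n)k_n=k_n$, even when $f_n=0$. Hence (1.1) gives

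$$R_n=(f_n-a_nk_n)(m_{n-1}-m)+a_ne_n=(1-a_n)R_{n-1}+a_ne_n.\tag{3.2}$$

Let $b_n=n^a(\beta/S_n)^{1/2}$. Condition (A2) can be read in either of two ways:

$$\frac{b_n^2}{nh_n^p}\to1,\qquad n\Big(1-\frac{S_{n-1}}{S_n}\Big)\to\frac1\beta.\tag{3.3}$$

Thus $T_n=b_nR_n$ satisfies $T_n=\rho_nT_{n-1}+\xi_n$ for $n\ge2$, where $\xi_n=a_nb_ne_n$ and

$$\rho_n=\Big(1-\frac an\Big)\Big(1-\frac1n\Big)^{-a}\Big(\frac{S_{n-1}}{S_n}\Big)^{1/2}=1-\frac1{2\beta n}+o\Big(\frac1n\Big).$$

As $R_0$ is constant, $T_1,\xi_2,\xi_3,\dots$ are independent and integrable.

*The three moments.* We use (2.2) with $j=1,2,3$ in turn.

For $w(y)=y-m$, the function $\theta=q-mf$ vanishes at $x$ and has bounded second derivatives. Hence $\theta(x-h_nu)=-h_nu\cdot\nabla\theta(x)+O(h_n^2\|u\|^2)$ uniformly in $u$, and (K2) and (K3) give $E[e_n]=O(h_n^2)$.

For $w(y)=(y-m)^2$, the function $\theta=g-2mq+m^2f$ is continuous at $x$. Hence $h_n^pE[e_n^2]\to f(x)\operatorname{Var}[Y|X=x]\int K^2$.

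For $w(y)=|y-m|^3$, we have $0\le\theta\le4(t+|m|^3f)$, which is bounded near $x$. Hence $E[|e_n|^3]=O(h_n^{-2p})$.

By (3.3), (H2′) and (H3) it follows that

$$
\begin{aligned}
nE[\xi_n]&=O\big((nh_n^{p+4})^{1/2}\big)\to0,\\
nE[\xi_n^2]&=a^2n^{-1}b_n^2E[e_n^2]\to f(x)^2\sigma^2(x)/\beta,\\
nE[|\xi_n|^3]&=O\big((nh_n^p)^{-1/2}\big)\to0.
\end{aligned}
$$

Lemma 2.1 with $\lambda=1/(2\beta)$ now yields

$$b_nf_n(m_n-m)=T_n\xrightarrow{L}N(0,f(x)^2\sigma^2(x)).$$

The assertion follows from (3.1), (3.3) and Slutsky's theorem. ∎

REMARK 3.1. Theorem 3.1 contains Theorem 4.1 of [7], which has the same conclusion. There (H2′) is replaced by the stronger condition that $n^{1+\eta}h_n^{p+4}\to0$ for some $\eta>0$. Moreover, $g$ is continuous everywhere, $\operatorname{Var}[Y|X=x]>0$, and $t$ is either continuous at $x$ or bounded. Three further conditions are imposed there which we have not used:

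(H1) $\quad\sum_n(n^2h_n^p)^{-1}<\infty$,

(A1) $\quad n^{1-2a}h_n^p\to0$,

(A3) $\quad(nh_n^p)^{3/2}n^{-3a}\sum_{j=1}^nj^{3(a-1)}h_j^{-2p}\to0$.

The class of admissible bandwidths is now strictly larger. For example, $h_n^p=n^{-1}\log(n+1)$ satisfies our conditions with $\beta=1/(2a)$ but violates (H1).

REMARK 3.2. Strong consistency (Theorem 3.1 of [7]) was not needed above, but it also follows from (3.2). Assume only (K1), (H1), $E[Y^2]<\infty$, $f(x)>0$, and continuity of $f$, $q$ and $g$ at $x$.

Both $f_n$ and $R_n$ have the form $U_n=(1-a_n)U_{n-1}+a_n\zeta_n$ with independent $\zeta_n$. By Lemma 2.2, $E[\zeta_n^2]=O(h_n^{-p})$ and $E[\zeta_n]\to\mu$, where $\mu=f(x)$ and $\mu=0$, respectively. As in [7], we use the fact that a series of independent centred variables with summable variances converges almost surely. By (H1), the tails $r_n=\sum_{j>n}a_j(\zeta_j-E[\zeta_j])$ therefore exist and tend to zero almost surely. Then $d_n=|U_n-\mu+r_n|$ satisfies

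$$d_n\le(1-a_n)d_{n-1}+a_n|E[\zeta_n]-\mu+r_{n-1}|.$$

This is an inequality of the form (2.1) on almost every sample path, so $U_n\to\mu$ almost surely. Consequently $m_n\to m(x)$ almost surely.

## 4. Optimal Choice of $a$

For power bandwidths we recover Theorem 5.1 of [7].

**COROLLARY 4.1.** *Let $h_n=n^{-r/p}$ with $p/(p+4)<r<1$, and let $(1-r)/2<a\le1$. Under the assumptions of Theorem 3.1 on $K$, $f^*$ and $x$,*

$$n^{(1-r)/2}(m_n(x)-m(x))\xrightarrow{L}N\Big(0,\ \frac{a^2}{2a+r-1}\,\frac{\operatorname{Var}[Y|X=x]}{f(x)}\int K^2\Big).$$

*For fixed $r$, the factor $a^2/(2a+r-1)$ has least value $1-r$, attained only at $a=1-r$.*

PROOF. The bounds on $r$ give (H2′) and (H3). Since $2a+r-1>0$,

$$S_n=\sum_{j=1}^nj^{2a+r-2}\sim\frac{n^{2a+r-1}}{2a+r-1},$$

so (A2) holds with $\beta=(2a+r-1)^{-1}$ and Theorem 3.1 applies. The last assertion follows from

$$\frac{a^2}{2a+r-1}=1-r+\frac{(a+r-1)^2}{2a+r-1}.\qquad∎$$
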